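# Exact Learning of DNF Formulas That Are Not Locked by Equality Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a forbidden-substructure criterion for learning DNF formulas from membership and equivalence queries. A set $D$ of variables is an *equality test* of $f$ if, for every assignment $u$ to $D$, the other variables can be set so that $f$ becomes "$x_D\neq u$". A function is *$k$-locked* if, in some restriction, disjoint equality tests of size $k$ cover more than a $1-1/k$ fraction of the free variables. For a DNF with $s$ terms over $n$ variables we prove

1) If it is not $k$-locked, it is learnable in time $2^{O(k\log^4 n\log s+k^2\log^7 n)}$.

2) If it has no equality test of size greater than $d$, it is learnable in time $2^{O(\log^3 n\log s+d\log^6 n)}$.

These bounds are quasi-polynomial when $k$ or $d$ is polylogarithmic. The first applies even to some functions of exponential monotone dimension. The algorithms are deterministic and use boolean circuits as hypotheses.

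## 1 Introduction

The question behind Bshouty's monotone theory [B95] is which DNF formulas can be learned from membership and equivalence queries. For arbitrary $s$-term DNF, the best known running times are $2^{O(n^{1/3}\log n\log s)}$ [KS04] and $poly(n)2^{\tilde O(\sqrt s)}$ [ANPS25b]. Polynomial time is unlikely. Under cryptographic assumptions, membership queries do not help in PAC learning DNF [AK95], and DNF is hard to learn without them [V26].

Many subclasses are learnable. They include monotone and unate DNF [A88, AHK93], Horn sentences [AFP92], functions with a small CNF or a small known monotone basis [B95], and disjoint and satisfy-$j$ DNF [BBBKV00]. DNF formulas whose terms all have one length are PAC learnable with membership queries in quasi-polynomial time [ANPS25a].

Each of these results assumes a special representation of the target. We ask instead what a DNF must contain in order to be hard. The hard formulas of [AK95] use their terms to force the wires of a signature verifier to take prescribed values. We show that forcing on a large scale is necessary for hardness:

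1. A DNF is learnable in quasi-polynomial time unless, in some restriction, almost all the variables are covered by large equality tests.
2. In any DNF, the variables outside a suitable union of equality tests of size $k$ can be eliminated. The cost is quasi-polynomial when $k$ is polylogarithmic.

The results have two limits. We do not obtain polynomial time, so the earlier algorithms remain faster on their own classes. We also do not improve the worst-case bound for general DNF.

## 2 The Learning Model

We use exact learning [A88]. The learner must identify a target $f:\{0,1\}^n\to\{0,1\}$. A *membership query* returns the value of $f$ at a chosen point. An *equivalence query* EQ$(h)$, where $h$ is a boolean circuit, returns "YES" if $h\equiv f$, and otherwise returns an arbitrary point where they differ. Such a learner also yields a distribution-free PAC learner with membership queries [A88].

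A learner has *cost* $\tau$ if it asks at most $\tau$ equivalence queries and never runs for more than $\tau$ steps without asking one or halting. Steps are counted on a random access machine, and include membership queries and writing hypotheses. The total time is then $O(\tau^2)$.

Throughout, $n\ge2$ bounds the number of variables, $s\geq 2$ bounds the DNF size of the target, and logarithms are to base 2.

## 3 Results

A *restriction* of $f$ fixes some variables, possibly none, and leaves the others *free*. Restrictions do not increase DNF size. A variable is *unate* if $f$ is nondecreasing or nonincreasing in it. A function is unate if all its variables are.

**Definition 1.** An assignment $u$ to a set $D$ of variables is *forced* in $f$ if some restriction of $f$ with free variables $D$ has $u$ as its only zero. The empty assignment always counts as forced.

The set $D$ is an *equality test* of $f$ if all $2^{|D|}$ assignments to $D$ are forced. A set is *$k$-tested* in $f$ if it is a disjoint union, possibly empty, of equality tests of $f$ of size $k$.

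The function $f$ is *$k$-locked* if it has a restriction $g$ with $m\ge1$ free variables such that some set of more than $(1-1/k)m$ variables is $k$-tested in $g$.

**Theorem 1.** *Any $s$-term DNF that is not $k$-locked is learnable in time*
$$2^{O(k\log^4 n\log s+k^2\log^7 n)}.$$
*The learner need not know $s$ or $k$.*

**Theorem 2.** *Any $s$-term DNF with no equality test of size greater than $d$ is learnable in time*
$$2^{O(\log^3 n\log s+d\log^6 n)}.$$
*The learner need not know $s$ or $d$.*

**Theorem 3.** *Let $f$ be an $s$-term DNF and let $L$ be a learner. Suppose that, for every set $U$ that is $k$-tested in $f$, $L$ learns every restriction of $f$ with free variables $U$ at cost at most $\tau$. Then, given $k$ and $L$, the function $f$ is learnable at cost $Z\tau$, where*
$$Z=2^{O(\log^3 n\log s+k\log^6 n)}.$$

These theorems have the following consequences.

**Result 1.** *Let an $s$-term DNF $f$ be equivalent to a conjunction of $t$ functions $g$, each of one of two kinds:*

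*(a) $g$ is unate, with any orientation.*

*(b) Some linear combination of at most $t$ terms, over some field, is nonzero exactly where $g=0$.*

*Then $f$ is learnable in time $2^{O(\log^3n\log s+\log^6 n\log t)}$.*

**Proof.** An assignment to a nonempty set $D$ that is forced in $f$ is also forced in some conjunct, namely one that vanishes at the unique zero. A unate function forces at most one assignment to $D$.

Now let $g$ be of kind (b), with linear combination $p$. For each forced assignment $u$ to $D$, let $w_u$ be the corresponding setting of the other variables. The matrix $(p(u',w_u))_{u',u}$, indexed by these assignments, is diagonal and nonsingular. Each term contributes rank at most one, so there are at most $t$ such assignments.

Hence every equality test $D$ has $2^{|D|}\le t^2$, and Theorem 2 applies. $\Box$

Kind (b) includes CNF, decision trees, disjoint DNF and polynomials over $GF(2)$ of size less than $t$. It also includes a DNF $T_1\vee\dots\vee T_q$ in which no point satisfies more than $j$ terms. For this take $p=\prod_{i=1}^j(i-\sum_l T_l)$ and $t=(q+1)^j$. Kind (a) alone covers every function of monotone dimension at most $t$, with no basis supplied.

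**Result 2.** *If every zero of an $s$-term DNF has at most $d$ neighbors of value 1, then the DNF is learnable within the time of Theorem 2.*

**Proof.** A forced assignment to $D$ gives a zero with at least $|D|$ such neighbors. $\Box$

**Result 3.** *Let $\mathcal P$ be a nonempty set of clauses closed under deleting literals. Let $d$ be the largest size of a set $D$ such that all $2^{|D|}$ clauses on exactly the variables $D$ are in $\mathcal P$. Conjunctions of clauses from $\mathcal P$ that have DNF size at most $s$ are learnable within the time of Theorem 2, without knowledge of $\mathcal P$. Conversely, this class contains every $s$-term DNF over some $d$ variables.*

**Proof.** Let $u$ be a forced assignment to $D$. A clause of $f$ that is false at the corresponding zero becomes true when any variable of $D$ is flipped. It therefore contains the clause on $D$ that is falsified by $u$. So equality tests have size at most $d$. For the converse, every function of $D$ is a conjunction of clauses on $D$. $\Box$

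Thus a class defined by its permitted clauses is learnable in quasi-polynomial time if $d$ is polylogarithmic, and it always contains the general DNF problem on $d$ variables. The classes $\Lambda(A)$ of [B95] are of this form.

The remaining results allow large equality tests.

**Result 4.** *Suppose that in every restriction of an $s$-term DNF, at least a $1/k$ fraction of the free variables are unate. Then the DNF is learnable within the time of Theorem 1. For $k=2$ and $n$ divisible by 3, this class contains a DNF of linear size and monotone dimension at least $2^{n/3}$.*

**Proof.** A unate variable lies in no equality test, so the DNF is not $k$-locked. For the second claim take
$$f=\bigvee_{i=1}^{n/3}\big((e_i\wedge y_i)\vee(e'_i\wedge\bar y_i)\big).$$
The variables $e_i,e_i'$ are unate in every restriction, and $y_i$ is unate once either of them is fixed. So at least two thirds of the free variables are always unate.

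Setting $e_i=1-u_i$ and $e'_i=u_i$ turns $f$ into "$y\ne u$". An M-basis of size $t$ expresses $f$ as a conjunction of $t$ unate functions. By the proof of Result 1, $t\ge 2^{n/3}$. $\Box$

**Result 5.** *Let $k$ be given, and let $B$ be the set of variables that lie in some equality test of $f$ of size $k$. Suppose $f$ has an $s$-term DNF in which each term has at most $\ell$ literals on $B$. Then $f$ is learnable at cost $Zn^{O(\ell+1)}$. If instead each term has at most one negated variable from $B$, the cost is $Z\cdot poly(n,s)$. The set $B$ need not be known.*

**Proof.** Every $k$-tested set lies in $B$. Apply Theorem 3 with the $n^{O(\ell+1)}$-time learner for $\ell$-DNF [V84, A88], or with the polynomial-time learner for Horn sentences [AFP92]. $\Box$

**Result 6.** *Given $k$ and $s$, an $s$-term DNF whose $k$-tested sets have at most $p$ variables is learnable at cost $Z\cdot2^{O(p^{1/3}\log n\log s)}$.*

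**Proof.** By [KS04], $s$-term DNF over at most $p\le n$ variables is exactly learnable in time $poly(n)2^{O(p^{1/3}\log n\log s)}$. Apply Theorem 3. $\Box$

Section 4 relates equality tests to *probe sets*, a weakening of the M-bases of [B95]. Section 5 shows how to learn from a probe set. Section 6 proves Theorem 2, and Section 7 proves Theorems 3 and 1.

## 4 The Theory of Probe Sets

Fix a set $S$ of *active* variables. We write a point as $(x,w)$, where $x\in\{0,1\}^S$ and $w$ assigns the other variables. All subcubes below lie in $\{0,1\}^S$.

The *hull* $[X_1,\dots,X_j]$ of some points or subcubes is the smallest subcube containing them. For a point $a$ and a subcube $C$, let $a{\downarrow}C$ be the point of $C$ that agrees with $a$ on the free variables of $C$.

**Definition 2.** Let $A\subseteq\{0,1\}^S$ be nonempty. A pair $(C,w)$ *passes* if $f(a{\downarrow}C,w)=1$ for all $a\in A$. A *violation* is a passing pair $(C,w)$ together with a point $z\in C$ such that $f(z,w)=0$. The set $A$ is a *probe set* if it has no violation.

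A probe set decides whether a subcube is an implicant using $|A|$ membership queries. Characteristic models serve a similar purpose in [KR96], as do universal sets in [K97].

When all variables are active, every nonempty M-basis of $\{f\}$ is a probe set. Indeed, for each zero $z$ it contains a point $a$ such that $f$ vanishes on $[a,z]$, and $a{\downarrow}C\in[a,z]$ whenever $z\in C$.

We will build probe sets from forced assignments. Call a nonempty family $\mathcal K$ of partial assignments to $S$ *closed* if it contains all subassignments of its members. The forced assignments form a closed family. We say that $\mathcal K$ *shatters* $D$ if it contains every assignment to $D$.

Write $|\pi|$ for the number of variables assigned by $\pi$. Put $rk(\pi)=-1$ for $\pi\notin\mathcal K$. For $\pi\in\mathcal K$ put
$$rk(\pi)=1+\max_{i}\ \min_{b\in\{0,1\}}rk(\pi\cup\{x_i=b\}),$$
where $i$ ranges over the active variables not assigned by $\pi$, and an empty maximum is $-1$. The *rank* of $\mathcal K$ is $rk(\emptyset)$.

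This is Littlestone's dimension [L88] for a class of partial concepts. Lemmas 1 and 2 use known arguments. The first is Pajor's counting argument [P85], in the form used for partial concepts in [AHHM21]. The second is Littlestone's standard optimal algorithm.

**Lemma 1.** If a closed family shatters no set of size greater than $d$, its rank is at most $d\log(n+1)$.

**Proof.** Let $N(\pi)$ count the sets $D$ of unassigned active variables such that $\pi\cup u\in\mathcal K$ for every assignment $u$ to $D$. Then $N(\pi)\ge1$ for $\pi\in\mathcal K$.

Let $\pi_0,\pi_1$ extend $\pi$ by the two values of $x_i$. A set counted for either one is counted for $\pi$. If $D$ is counted for both, then $D\cup\{i\}$ is also counted for $\pi$. Thus $N(\pi)\ge N(\pi_0)+N(\pi_1)$, and by induction $N(\pi)\ge2^{rk(\pi)}$ for $\pi\in\mathcal K$. Finally, $N(\emptyset)\le(n+1)^d$. $\Box$

**Lemma 2.** Let $\mathcal K$ be closed and of rank $\rho$. In time $poly(n,|\mathcal K|)$ we can construct a nonempty set $\mathcal B\subseteq\{0,1\}^S$ of size at most $(2n+1)^\rho$ with the following property. If all subassignments of $\sigma$ with at most $\rho+1$ variables are in $\mathcal K$, then some $b\in\mathcal B$ extends $\sigma$.

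**Proof.** For each $\pi\in\mathcal K$ with $|\pi|\le\rho$, extend $\pi$ to a point $b_\pi$. Give each unassigned $x_i$ a value $b$ that maximizes $rk(\pi\cup\{x_i=b\})$. Let $\mathcal B$ consist of these points.

Given $\sigma$, start with $\pi=\emptyset$ and maintain
$$\pi\subseteq\sigma,\qquad \pi\in\mathcal K,\qquad |\pi|+rk(\pi)\le\rho .$$
If $b_\pi$ disagrees with $\sigma$ at $i$, let $\pi'=\pi\cup\{x_i=\sigma_i\}$. It has at most $\rho+1$ variables, so it is in $\mathcal K$. Its rank is the minimum over the two extensions at $i$, so $rk(\pi')\le rk(\pi)-1$. We may therefore continue with $\pi'$. Since $|\pi|\le\rho$ throughout, the process ends with a $b_\pi$ that extends $\sigma$. $\Box$

**Lemma 3.** Let $\mathcal K$ be a closed family of rank $\rho$. In time $poly(n,|\mathcal K|)2^{O(\rho\log^2n)}$ we can construct a nonempty set $A(\mathcal K)\subseteq\{0,1\}^S$ of size $2^{O(\rho\log^2 n)}$ with the following property. From any violation of $A(\mathcal K)$, membership queries find a forced assignment outside $\mathcal K$ on at most $\rho+1$ active variables. The search obeys the same time bound.

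**Proof.** Take $\mathcal B$ from Lemma 2. For $K\subseteq S$, $c\in\{0,1\}^K$ and $b\in\mathcal B$, let $K_b=\{i\in K: b_i\ne c_i\}$. For uniformly random $c$, the expectation of $\sum_b2^{|K_b|}$ is $|\mathcal B|(3/2)^{|K|}$. The method of conditional expectations therefore finds a $c$ with
$$|K_b|\le |K|\log(3/2)+\log|\mathcal B|\qquad\text{for all }b\in\mathcal B.\tag{1}$$

Define $A_K\subseteq\{0,1\}^K$ recursively. If $|K|\le10\log|\mathcal B|$, let $A_K=\{0,1\}^K$. Otherwise choose $c$ as in (1), so that $|K_b|\le0.7|K|$ for all $b$. For each $b\in\mathcal B$ and $a'\in A_{K_b}$, put in $A_K$ the point that equals $a'$ on $K_b$ and $c$ on $K\setminus K_b$.

Let $A(\mathcal K)=A_S$. The recursion has depth $O(\log n)$, so $|A_S|\le|\mathcal B|^{O(\log n)}=2^{O(\rho\log^2n)}$.

Suppose we are given a subcube $C$ whose free variables lie in $K$, and a point $z\in C$ with $f(z,w)=0$. We show by induction how to find either a new forced assignment or a point $a\in A_K$ with $f(a{\downarrow}C,w)=0$. For a violation and $K=S$ the second outcome is impossible, so this proves the lemma.

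In the base case, take $a=z|_K$. Otherwise let $D$ be the set of free variables of $C$ where $z$ differs from $c$. While flipping some nonempty set of at most $\rho+1$ variables of $D$ preserves $f(z,w)=0$, flip them and update $D$. This takes $n^{O(\rho+1)}$ queries.

When it stops, $z|_E$ is forced for every $E\subseteq D$ with $|E|\le\rho+1$. If one of these assignments is outside $\mathcal K$, we are done.

Otherwise, Lemma 2 gives $b\in\mathcal B$ extending $z|_D$, and hence $D\subseteq K_b$. Obtain $C'$ from $C$ by fixing its free variables outside $K_b$ according to $c$. Then $z\in C'$, and we apply induction to $K_b$ and $C'$. If this returns $a'\in A_{K_b}$, the corresponding $a\in A_K$ satisfies $a{\downarrow}C=a'{\downarrow}C'$. $\Box$

In particular, equality tests determine the logarithm of the smallest probe set size up to a polylogarithmic factor.

**Lemma 4.** Let all variables be active, and let $d$ be the size of the largest equality test of $f$. The smallest probe set has size between $2^d$ and $2^{O(d\log^3n)}$.

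**Proof.** A probe set must extend every nonempty forced assignment, which gives the lower bound. For the upper bound, apply Lemmas 1 and 3 to the family of all forced assignments. $\Box$

## 5 Learning With a Known Probe Set

This section proves the following proposition.

**Proposition A.** Let $f$ be an $s$-term DNF. Suppose we are given the active set $S$, a nonempty set $A\subseteq\{0,1\}^S$ with $|A|\le Q$, and a learner $L$ of cost $\tau$ for the restrictions of $f$ that fix exactly $S$. At cost $(sQ)^{O(\log^3n)}\tau$ we can either learn $f$ or output a violation of $A$.

The algorithm starts from the following observation. If $A$ is a probe set, and $Y$ contains the active part of one point from each term, then
$$f(x,w)=\bigvee_{y\in Y}\ \bigwedge_{a\in A}f(a{\downarrow}[x,y],w).$$
The point $a{\downarrow}[x,y]$ does not depend on $x$ at the variables where $y$ agrees with $a$. If there are many such variables, we can recurse on a much smaller subcube.

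The difficulty is that there may be few. In that case we apply the identity again, using stored points that combine more and more counterexamples. The points are combined by meets, as in [AFP92], on a schedule resembling the binary counter of [BS80]. We will show that $O(\log n)$ rounds suffice.

### 5.1 The Probe-Algorithm

Let $m=|S|$. For $m\geq1$ put
$$R=\lfloor\log m\rfloor+1,\qquad \theta=\left\lceil \frac m{2R+1}\right\rceil .$$
Then
$$2^R-1\ge m,\qquad m-2R(\theta-1)\ge\theta.\tag{2}$$
A subcube is *small* if it fixes at least $\theta$ variables.

For each word $\alpha$ over the alphabet $A$ of length at most $R$, we keep a list $Y_\alpha$ of *records*. A record consists of a point $(y,w_y)$ with $f(y,w_y)=1$, and a subcube $H_y$ containing $y$. We refer to the record by $y$. The lists with $|\alpha|=R$ will always be empty.

A *chain* is a nonempty set of records from distinct lists whose words are all prefixes of one word. Its hull is the hull of their subcubes $H_y$. A record in $Y_\alpha$ has *weight* $2^{|\alpha|}$, and the weight of a chain is the sum of the weights of its records.

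Let $E(y,y',a)$ be the subcube that fixes $x_i=a_i$ at each $i$ where $y_i=a_i$ or $y'_i=a_i$. For every $z$,
$$a{\downarrow}[z,y,y']\in E(y,y',a).\tag{3}$$

Let $\mathcal J$ consist of the small subcubes among the following:

- the subcubes $E(y,y',a)$, where $a\in A$ and $y,y'$ are in the same list, possibly equal;
- the hulls of chains.

A point is *covered* if it lies in a member of $\mathcal J$. Define
$$h_\alpha(z,w)=\begin{cases}f(z,w)&\text{if }z\text{ is covered,}\\[4pt] \displaystyle\bigvee_{y,y'\in Y_\alpha}\ \bigwedge_{a\in A}h_{\alpha a}(a{\downarrow}[z,y,y'],w)&\text{otherwise.}\end{cases}\tag{4}$$
An empty disjunction is 0. Write $h$ for the function of the empty word.

The function $h$ uses values of $f$ on the subcubes in $\mathcal J$. For each $J\in\mathcal J$ we run a *copy* of the algorithm on the restriction of $f$ to $J$, with $A$ projected to the free variables of $J$. The actual hypothesis $\hat h$ is defined by (4), except that each value of $f$ is replaced by the current hypothesis of the copy for the first $J$ containing $z$.

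A violation found by a copy is also a violation for $f$, and we output it at once.

**The Probe-Algorithm**

1) If $m=0$, run $L$ and stop. Otherwise make every list empty.

2) Compute $\mathcal J$ and discard all old copies. Start a copy for each $J\in\mathcal J$ and run it to its first equivalence query.

3) EQ$(\hat h)\to(x,w)$. Stop on "YES".

4) Expand (4) completely at $(x,w)$. Use membership queries to check every value supplied by a copy. If one is wrong, give that copy the point as a counterexample, run it to its next equivalence query, and go to 3.

5) If $f(x,w)=0$, output a violation using Lemma 5 and stop.

6) Set $z_0\leftarrow x$, $j\leftarrow0$, and let $\alpha$ be the empty word. While some $y\in Y_\alpha$ is at Hamming distance less than $\theta$ from $z_j$ and $([z_j,y],w)$ passes:
   - set $y_j\leftarrow y$;
   - choose $a_j\in A$ with $h_{\alpha a_j}(a_j{\downarrow}[z_j,y_j],w)=0$;
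   - set $z_{j+1}\leftarrow a_j{\downarrow}[z_j,y_j]$, $\alpha\leftarrow\alpha a_j$ and $j\leftarrow j+1$.

7) Insert $(z_j,w)$ in $Y_\alpha$, with subcube $H=[x,H_{y_0},\dots,H_{y_{j-1}}]$. Empty $Y_\beta$ for every proper prefix $\beta$ of $\alpha$. Go to 2.

Figure 1: *An algorithm that learns $f$ or finds a violation of $A$.*

#### 5.1.1 Proof of correctness

If step 4 finds no wrong value, then $(x,w)$ is a counterexample to $h$. All values $h_\alpha$ in its expansion are then known.

**Lemma 5.** A point with $f(x,w)=0$ and $h(x,w)=1$ yields a violation.

**Proof.** Suppose $f(z,w)=0$ and $h_\alpha(z,w)=1$. Then $z$ is not covered. So for some $C=[z,y,y']$ we have $h_{\alpha a}(a{\downarrow}C,w)=1$ for all $a$. If $(C,w)$ passes, it forms a violation with $z$. Otherwise $f(a{\downarrow}C,w)=0$ for some $a$, and we repeat with that point and the word $\alpha a$. This cannot reach a word of length $R$, because its list is empty. $\Box$

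Now suppose $f(x,w)=1$ and $h(x,w)=0$. Step 6 maintains
$$f(z_j,w)=1,\qquad h_\alpha(z_j,w)=0.\tag{5}$$
Indeed, (5) implies that $z_j$ is not covered. The conjunction in (4) for the pair $(y_j,y_j)$ is therefore 0, so $a_j$ exists. Since $([z_j,y_j],w)$ passes, $f(z_{j+1},w)=1$.

**Lemma 6.** The algorithm maintains the following properties.

1. If $y\in Y_\alpha$, then $H_y$ fixes every variable at which $y$ differs from all the letters of $\alpha$.
2. If a chain of weight $W$ has a small hull, that hull has dimension at least $W-1$.
3. The lists with $|\alpha|=R$ are empty.

**Proof.** The properties hold initially, and deleting records preserves them. Consider an insertion in step 7, with $\alpha=a_0\cdots a_{j-1}$. By property 3 before the insertion, $j\le R$. We have $z_j\in H$, because each $z_{l+1}$ lies in $[z_l,y_l]$.

*Property 1.* Suppose that, at variable $i$, the point $z_j$ differs from all of $a_0,\dots,a_{j-1}$. The point $z_{l+1}=a_l{\downarrow}[z_l,y_l]$ can differ from $a_l$ at $i$ only if $z_l$, $y_l$ and $z_{l+1}$ all agree there. Working backwards, $x$ and all the $y_l$ agree with $z_j$ at $i$. So each $y_l$ differs at $i$ from $a_0,\dots,a_{l-1}$, and $H_{y_l}$ fixes $i$ to this common value. Hence $H$ fixes $i$.

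*The subcube $H$ is small.* For $l<j$, the point $z_{l+1}$ is not covered. By (3), $E(y_l,y_l,a_l)$ is then not small, so $y_l$ agrees with $a_l$ in at most $\theta-1$ variables. By step 6, $y_l$ differs from $z_l$ in at most $\theta-1$ variables.

At any variable outside these $2j$ sets, the points $z_0,\dots,z_j$ agree with one another and differ from every $a_l$. By property 1 and (2), $H$ fixes at least $m-2R(\theta-1)\ge\theta$ variables.

*Property 2.* Let $\Gamma$ be a chain of weight $W$ that contains the new record and has a small hull. The lists of proper prefixes of $\alpha$ have just been emptied. The other records of $\Gamma$ therefore belong to proper extensions of $\alpha$.

Replace the new record by $y_0,\dots,y_{j-1}$, and call the result $\Gamma'$. If $\Gamma'$ is empty, then $W=1$ and there is nothing to prove. Otherwise $\Gamma'$ was a chain before the insertion. Its weight is $W-1$, since $1+2+\dots+2^{j-1}=2^j-1$.

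The hull of $\Gamma$ is the hull of $x$ and the hull of $\Gamma'$. So the hull of $\Gamma'$ is small, belonged to $\mathcal J$, and has dimension at least $W-2$. Since $x$ was not covered, adding $x$ raises the dimension by at least one.

*Property 3.* If $j=R$, apply property 2 to the chain consisting of the new record alone. The small subcube $H$ would have dimension at least $2^R-1\ge m$, which is impossible. $\Box$

**Lemma 7.** No list ever holds more than $2s$ records.

**Proof.** Fix an $s$-term DNF for $f$, and assign each record to a term that its point satisfies. If $(z,w)$ satisfies a term $T$, and records $y,y'$ are assigned to $T$, then
$$[z,y,y']\times\{w\}\subseteq T.\tag{6}$$

Suppose $Y_\alpha$ holds two records $y,y'$ assigned to $T$, with $y'$ inserted later. By (6), the pair $([y',y],w_{y'})$ passes. Step 6 nevertheless stopped at $y'$, so $y$ and $y'$ differ in at least $\theta$ variables. At each of these variables one of them agrees with any given $a$. Hence $E(y,y',a)$ is small for every $a$.

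By (3), (4) and (6), $h_\alpha$ is now 1 at every point of $T$. By (5), no third record assigned to $T$ can enter the list while these two remain. $\Box$

**Lemma 8.** There are fewer than $P^R$ insertions, where $P=(2s+1)Q$.

**Proof.** Let $I(\alpha)$ count the insertions, up to a given time, into lists whose words have $\alpha$ as a prefix. The list $Y_\alpha$ is emptied only by an insertion at a proper extension of $\alpha$. By Lemma 7, it receives at most $2s(1+\sum_aI(\alpha a))$ insertions. Thus
$$I(\alpha)+1\le(2s+1)\Big(1+\sum_{a\in A}I(\alpha a)\Big)\le(2s+1)\sum_{a\in A}\big(I(\alpha a)+1\big).$$
Since $I(\alpha)=0$ for $|\alpha|=R$, the bound follows by induction. $\Box$

#### 5.1.2 The Complexity of the Probe-Algorithm

By Lemma 7, the expansion of (4) has branching at most $4s^2Q$ and depth at most $R$. It has $P^{O(R)}$ nodes.

A chain is specified by a word of length $R-1$ and at most one record for each of its $R$ prefixes, so there are at most $P^R$ chains. There are at most $4s^2RQ^R$ subcubes $E(y,y',a)$. Hence $|\mathcal J|\le P^{O(R)}$.

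Suppose each copy has cost at most $\tau'$. Copies receive only true counterexamples. Between two executions of step 2 there are therefore at most $|\mathcal J|\tau'+1$ equivalence queries. By Lemma 8, step 2 is executed at most $P^R$ times.

The circuit $\hat h$ has size at most $P^{O(R)}n^{O(1)}\tau'$. The same bound holds for the work between consecutive equivalence queries. The cost is thus $P^{O(\log n)}\tau'$.

A copy has at most $m-\theta\le m\big(1-\frac1{2\log n+3}\big)$ active variables. The recursion therefore reaches $L$ within $O(\log^2n)$ levels, and the total cost is $P^{O(\log^3n)}\tau$. The algorithm stops only on "YES" or with a violation. This proves Proposition A. $\Box$

## 6 Learning Functions With No Large Equality Test

We now obtain the probe set during learning. Each violation supplies a new forced assignment, and there are few short ones.

### 6.1 The Equality-Algorithm

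**The Equality-Algorithm**

1) Make all variables active. Let $\mathcal K$ contain only the empty assignment.

2) Construct $A(\mathcal K)$.

3) Run the Probe-Algorithm with $A(\mathcal K)$. Stop if it receives "YES".

4) Apply Lemma 3 to the violation. Add the new forced assignment and its subassignments to $\mathcal K$. Go to 2.

Figure 2: *An algorithm that learns $f$ with no probe set supplied.*

**Proof of Theorem 2.** All variables are active, so $L$ only has to learn a constant.

The family $\mathcal K$ is always closed and consists of forced assignments. Every set that it shatters is an equality test. By Lemma 1, its rank never exceeds $r=d\log(n+1)$.

Each execution of step 4 adds a new assignment on at most $r+1$ variables. There are therefore at most $(2n+1)^{r+1}$ rounds. In each round, $|A(\mathcal K)|\le 2^{O(r\log^2n)}$. By Lemma 3 and Proposition A, the total cost is
$$n^{O(r+1)}\big(s\,2^{O(r\log^2n)}\big)^{O(\log^3n)}=2^{O(\log^3n\log s+d\log^6n)}.$$
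Neither $s$ nor $d$ is used by the algorithm. $\Box$

## 7 Learning Functions That Are Not Locked

When a large equality test appears, we make its variables inactive and leave them to the learner $L$. Given $k$, insert the following step before each execution of step 2 in Figure 2.

> While $\mathcal K$ shatters a set $D$ of size $k$, remove $D$ from $S$ and delete from $\mathcal K$ every assignment that uses a variable of $D$.

Such a set is found in time $poly(n,|\mathcal K|)$ by grouping the members of $\mathcal K$ by their sets of variables.

**Proof of Theorem 3.** The removed sets are disjoint equality tests of $f$ of size $k$. The inactive variables therefore always form a $k$-tested set, and $L$ meets the requirement of Proposition A.

The family $\mathcal K$ remains closed. Whenever step 2 is executed, it shatters no set of size $k$, so its rank is at most $r=k\log(n+1)$. A deleted assignment never returns, because it uses an inactive variable. So there are again at most $(2n+1)^{r+1}$ rounds.

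By Lemma 3 and Proposition A, the total cost is
$$n^{O(r+1)}\big(s\,2^{O(r\log^2n)}\big)^{O(\log^3n)}\tau=2^{O(\log^3n\log s+k\log^6n)}\tau.\qquad\Box$$

**Proof of Theorem 1.** First suppose $k$ is known. Use the algorithm of Theorem 3, with $L$ a recursive call to the same algorithm. A function with no variables is learned with one membership query.

No restriction of $f$ is $k$-locked. If a call has $m\ge1$ variables, each of its $k$-tested sets therefore has at most $(1-1/k)m$ variables. The recursion has depth at most $k\ln n+1$. By Theorem 3, each level multiplies the cost by at most $Z$. The total cost is
$$Z^{O(k\log n)}=2^{O(k\log^4n\log s+k^2\log^7n)},$$
and the running time satisfies a bound of the same form.

If $k$ is unknown, interleave the runs for $k=1,\dots,n+1$, and stop when any of them receives "YES". These values suffice, since no function of $n$ variables is $(n+1)$-locked. The interleaving multiplies the time by $O(n)$. $\Box$
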